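\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{.92\columnwidth}#1\end{minipage}}\end{center}}
\title{Online Learning with Bandit Feedback Now\\ and Full Information Later}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner who sees its own loss at once and the whole loss vector $k$ rounds later. With $d$ actions, the first signal alone yields regret of order $\sqrt{dT}$, and the second alone yields $\sqrt{kT\log d}$. We show that together they yield the full-information rate plus a term that does not grow with $T$. Against an oblivious adversary, for all $d\ge2$ and $1\le k\le T$, the minimax expected regret is within universal constant factors of
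\[
\min\Big\{T,\ \sqrt{T\log d}+\min\Big\{\sqrt{kd},\ \frac{k\log d}{\log 2k}\Big\}\Big\}.
\]

The methods also take advantage of a predictable process, and they extend to linear losses on any convex body. In every norm, we recover the full-information bound of Optimistic Mirror Descent up to a constant factor, with the delay and the dimension confined to an additive term. Against an adaptive adversary the effect disappears: with $d$ actions, the regret is at least of order $\sqrt{T\min\{k,d\}}$.
\end{abstract}

\section{Introduction}

The regret of an online learner depends on what it is told and on when it is told. With $d$ actions and $T$ rounds, seeing each loss vector immediately gives regret of order $\sqrt{T\log d}$ \cite{PLG}. Seeing only the loss of the chosen action raises this to $\sqrt{dT}$ \cite{ACFS,AB}. Seeing the whole vector $k$ rounds late raises it to $\sqrt{kT\log d}$ \cite{WO}. Both penalties multiply the rate. In the case of delay, this is the usual contrast between adversarial problems and stochastic ones, where the penalty is additive \cite{JGS}.

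Among their examples of learning with predictable sequences, Rakhlin and Sridharan \cite[Section 6.1]{RS} consider a learner who receives both signals. They use the late vectors to build a forecast for a bandit algorithm, and their bound keeps the dimension factor that comes with bandit feedback. We ask whether the two signals together are worth more than the better one alone. We have not found this question in the literature. The answer can be summarized as
\[
\text{bandit feedback now}+\text{full information later}\ \approx\ \text{full information now}.
\]

The setting is as follows. Nature fixes loss vectors $x_1,\ldots,x_T$ before the game. On round $t$ the learner chooses $f_t$ in a set $\F$, possibly at random. It then observes the scalar $\ip{f_t,x_t}$ and, if $t>k$, the vector $x_{t-k}$. The delay $k$ is known, and $1\le k\le T$. The goal is to minimize the expectation of
\[
\Reg_T=\sum_{t=1}^T\ip{f_t,x_t}-\min_{f\in\F}\sum_{t=1}^T\ip{f,x_t}.
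\]
In the \emph{$d$-armed problem}, $x_t\in[0,1]^d$ and $f_t$ must be a vertex of the probability simplex. As in \cite{RS}, the learner may also have a \emph{predictable process}: a forecast $M_t$ of $x_t$ that is available before round $t$. The choice $M_t=0$ gives worst-case bounds.

For the $d$-armed problem, we give an algorithm with
\begin{equation}\label{eq:main}
\E\,\Reg_T=O\Big(\sqrt{V\log d}+A(k,d)\Big),\qquad A(k,d)=\min\Big\{\sqrt{kd},\ \frac{k\log d}{\log 2k}\Big\},
\end{equation}
where $V$ is an upper bound on $\E\sum_t\|x_t-M_t\|_\infty^2$. For $V=T$, we show that this bound, truncated at $T$, is optimal in all three parameters.

\paragraph{Why the Signals Help Each Other}
For motivation, ignore the constraint $f_t\in\F$. Gradient descent with full information plays $-\eta\sum_{s<t}x_s$. Our learner can replace the last $k$ terms of this sum by unbiased bandit estimates. Its move then has the same mean as the full-information move. Since the losses are linear and fixed in advance, it also has the same expected loss, whatever the variance of the estimates.

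Variance matters only because a constraint forces the update to be nonlinear. With bandit feedback alone, the accumulated estimation error grows like $\sqrt T$, which is the scale on which the nonlinearity acts. The late vectors keep this error at the scale $\sqrt k$. It is not enough, however, to make the cost of the error small within each window of $k$ rounds, because there are $T/k$ windows. The main work is to cancel this cost.

\paragraph{Interpreting the Rate}
If $k=d=\sqrt T$, each signal alone forces regret at least of order $T^{3/4}$, while \eqref{eq:main} is $O(\sqrt{T\log T})$. More generally, the full-information rate survives whenever $k\le (T\log d)/d$. For a very large number of actions, it survives whenever $k/\log 2k\le\sqrt{T/\log d}$. At $k=T$ no vector is ever revealed, and we recover the bandit rate $\sqrt{dT}$.

The best earlier worst-case guarantee that we know for this feedback is $\min\{\sqrt{dT},\sqrt{kT\log d}\}$, obtained by discarding one signal. Several papers treat neighboring models. In \cite{Flas}, the sum of the missing vectors is forecast, and the regret depends on the error of that forecast, which can be of order $k$ on every round. In the cooperative bandits of \cite{CGMM}, an agent sees its own loss at once and the losses of other agents later. The algorithm there postpones using its own observation, and its bound retains the product of delay and horizon. The arm-dependent delays of \cite{HC} are fixed before the game, so they cannot single out the arm that is played. Closer in technique, \cite{BLLW,Zhang} obtain path-length bounds for bandits from the negative terms earned by leaning toward a recently successful arm. Our methods also profit from such short-range structure, exactly on the sequences where delay would otherwise hurt.

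Section~\ref{sec:blocks} reduces the problem to a bandit game of length $k$. Section~\ref{sec:simplex} solves that game on the simplex, and Section~\ref{sec:convex} solves it on general convex bodies. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:examples} gives some examples. All proofs are in the Appendix.

\begin{remark}
Our guarantees hold in expectation. They are stated for fixed step sizes, and the tuning in \eqref{eq:main} uses the bound $V$. The worst-case results use only $T$, $d$ and $k$.
\end{remark}

\paragraph{Notation:}
The $i$th coordinate of $x_t$ is $x_t[i]$; when there is no time index we write $x_i$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and the simplex is $\Delta_d$. The Bregman divergence of $\cR$ is $D_\cR(u,h)=\cR(u)-\cR(h)-\ip{\nabla\cR(h),u-h}$. Expectation given the history before round $t$, including $M_t$, is $\E_t$. Logarithms are natural.

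\section{Reduction to a Single Block}\label{sec:blocks}

Divide time into consecutive blocks $B_1,B_2,\ldots$ of length $k$, the last one possibly shorter. When block $j$ begins, all vectors from block $j-2$ and earlier have arrived. We can therefore run one copy of Follow the Regularized Leader on the odd blocks and another on the even blocks, in the manner of \cite{WO}. These copies only supply starting points.

\algbox{
\textbf{Restarts from the Regularized Leader}\\
Input: regularizer $\cR$, a bandit procedure for one block.\\
For $j=1,2,\ldots$\\
\hspace*{4mm}Let $L_j$ be the sum of the vectors $x_t$ over $B_{j-2},B_{j-4},\ldots$\\
\hspace*{4mm}Set $h_j=\arg\min_{f\in\F}\ \ip{f,L_j}+\cR(f)$.\\
\hspace*{4mm}On $B_j$, run a fresh copy of the bandit procedure, started at $h_j$.
}

We assume that $\cR$ is convex and differentiable on the relative interior of $\F$, and that the minimizers above are unique and lie in that interior. The points $h_j$ depend only on Nature's sequence, so they are not random.

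\begin{lemma}\label{lem:blocks}
Suppose that for every block $j$ and every fixed $u\in\F$,
\begin{equation}\label{eq:block}
\E\sum_{t\in B_j}\ip{f_t-u,x_t}\le D_\cR(u,h_j)+\delta_j.
\end{equation}
Then for every $f^*\in\F$,
\[
\E\sum_{t=1}^T\ip{f_t-f^*,x_t}\le 2\big(\cR(f^*)-\min\cR\big)+\sum_j\delta_j.
\]
\end{lemma}

The usual analysis of a bandit method gives \eqref{eq:block} with $\delta_j$ proportional to the second moment of the loss estimates. We need $\delta_j$ to involve only the true losses.

\section{A Method for the Simplex}\label{sec:simplex}

Consider the $d$-armed problem with $M_t\in[0,1]^d$, and let
\begin{equation}\label{eq:reg}
\cR(p)=\sum_{i=1}^d\phi(p_i),\qquad \phi(z)=a\,z\log z-4b\sqrt z.
\end{equation}
We allow two choices of parameters:
\[
\text{(S)}\quad b=0,\quad a\ge\frac{60k}{\log 2k};\qquad\qquad
\text{(L)}\quad b=100\sqrt k,\quad a\ge 2b\,d^{1/4}.
\]
Both are valid for all $k$ and $d$. The first is intended for short delays, $k\le d$, and the second for long ones. A sum of Shannon and Tsallis entropies was used for delayed bandits in \cite{ZS}, where the Shannon part pays for the delay. Here the Tsallis part pays for long delays.

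Within a block we number the rounds $1,\ldots,\ell$, where $\ell\le k$.

\algbox{
\textbf{Optimistic Linear Updates with a Growing Step}\\
Input: $a$, $b$, starting point $h$. Set $g_1=h$ and $\gamma_t=(1+1/k)^{t-1}$.\\
For $t=1,\ldots,\ell$\\
\hspace*{4mm}Set $p_t=\arg\min_{p\in\Delta_d}\ \gamma_t\ip{p,M_t}+D_\cR(p,g_t)$.\\
\hspace*{4mm}Draw $i_t\sim p_t$, play $e_{i_t}$, and observe $x_t[i_t]$.\\
\hspace*{4mm}Let $\lambda_t[i]=\big(a+b/\sqrt{p_t[i]}\big)^{-1}$, and define $\pi_t\in\Delta_d$ by $\pi_t[i]\propto p_t[i]\lambda_t[i]$.\\
\hspace*{4mm}Set
\[
g_{t+1}=p_t+\gamma_t\,\lambda_t[i_t]\,\big(1+M_t[i_t]-x_t[i_t]\big)\,(e_{i_t}-\pi_t).
\]
}

The last line is a linearized Mirror Descent step. Updates of this kind are studied for bandits in \cite{ZM}, and for $b=0$ and $M_t=0$ it is the reinforcement rule of Cross \cite{Cross}. Increasing the step size to create negative terms is an idea from \cite{BLE,ALNS}. The new point is that, over $k$ rounds, an increase by a constant factor cancels the entire cost of the sampling noise.

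\begin{theorem}\label{thm:simplex}
Under either {\rm(S)} or {\rm(L)}, the restart scheme with this procedure satisfies
\[
\E\,\Reg_T\le 2a\log d+8b\sqrt d+\frac{12}{a}\,\E\sum_{t=1}^T\|x_t-M_t\|_\infty^2.
\]
In particular, given $V\ge\E\sum_t\|x_t-M_t\|_\infty^2$, the parameters can be chosen so that
\[
\E\,\Reg_T\le10\sqrt{V\log d}+1400\,A(k,d).
\]
\end{theorem}

We have not optimized the constants. The analysis separates each update into its mean $\bar g_{t+1}=\E_t\,g_{t+1}$ and its noise. The mean behaves like a full-information step.

\begin{lemma}\label{lem:drift}
Under either {\rm(S)} or {\rm(L)}, all iterates are probability vectors with positive coordinates, and for every $u\in\Delta_d$,
\[
\gamma_t\ip{p_t-u,x_t}\le D_\cR(u,g_t)-D_\cR(u,\bar g_{t+1})+\frac{4\gamma_t^2}{a}\|x_t-M_t\|_\infty^2.
\]
\end{lemma}

To handle the noise we use a potential that looks ahead to the losses remaining in the block. Define
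\[
U_\gamma(g,X)=\min_{u\in\Delta_d}\Big\{\ip{u,X}+\frac1\gamma D_\cR(u,g)\Big\}.
\]

\begin{lemma}\label{lem:noise}
Under either {\rm(S)} or {\rm(L)}, for every fixed $X\in[0,k]^d$,
\[
\E_t\,U_{\gamma_{t+1}}(g_{t+1},X)\le U_{\gamma_t}(\bar g_{t+1},X).
\]
\end{lemma}

This inequality has no error term. We apply it with $X$ equal to a sum of future losses, which is legitimate because Nature is oblivious. In case (S) it follows from a computation with the log-partition function. In case (L) we let the \emph{comparator} follow the learner's noise. A mean-zero perturbation of the comparator does not change its expected loss, and the next lemma shows that a suitable one keeps the divergence almost unchanged. The device is related in spirit to the auxiliary noise-driven sequences of \cite{NJLS}.

\begin{lemma}\label{lem:coupling}
Let $\cR$ be as in \eqref{eq:reg}, with any $a,b\ge0$. Let $q\in\Delta_d$ have positive coordinates. Let $q'\in\Delta_d$ be random, with $q'_i=q_i(1+\epsilon_i)$, where
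\[
\E\epsilon_i=0,\qquad \E\epsilon_i^2\le\sigma^2,\qquad \epsilon_i\ge-1/10\qquad\text{for all }i.
\]
Then for every $u\in\Delta_d$ there is a random $u'\in\Delta_d$, a function of $q'$, such that
\[
\E u'=u\qquad\text{and}\qquad \E D_\cR(u',q')\le(1+9\sigma^2)\,D_\cR(u,q).
\]
\end{lemma}

The factor depends on the largest relative variance of a coordinate. No sum over coordinates appears, and so the dimension does not enter.

\section{A Method for General Convex Sets}\label{sec:convex}

Now let $\F\subset\reals^n$ be compact and convex, with nonempty interior. Assume that $|\ip{f,x_t}|\le1$ and $|\ip{f,M_t}|\le1$ for all $f\in\F$. Let $\cR$ be a self-concordant function on the interior of $\F$ that tends to infinity at the boundary. Write $\|v\|_h^2=v^\top\nabla^2\cR(h)v$ for the local norm at $h$, and $\|\cdot\|_h^*$ for its dual.

Near its starting point, the procedure below uses the exactly linear rule from the introduction. If that rule moves too far, the procedure switches to the bandit algorithm SCRiBLe \cite{AHR}. With high probability a switch means that the true losses have had a persistent direction. In that case the linear rule has already gained enough to pay for the variance of SCRiBLe on the rest of the block.

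\algbox{
\textbf{Linear Response with a Switch to SCRiBLe}\\
Input: $\cR$, $\eta>0$, starting point $h$. Set $H=\nabla^2\cR(h)$, $\beta=8\eta$ and $\tilde S_0=0$.\\
For $t=1,\ldots,\ell$, as long as $\beta\|\tilde S_{t-1}\|_h^*\le1/4$\\
\hspace*{4mm}Draw $z_t$ uniformly from $\{\pm e_1,\ldots,\pm e_n\}$.\\
\hspace*{4mm}Play $f_t=h-\beta H^{-1}(\tilde S_{t-1}+M_t)+\tfrac12H^{-1/2}z_t$ and observe $\ip{f_t,x_t}$.\\
\hspace*{4mm}Set $\tilde S_t=\tilde S_{t-1}+2n\ip{f_t,x_t}H^{1/2}z_t$.\\
Once the condition fails, play the remaining rounds with a fresh copy of SCRiBLe, using the regularizer $D_\cR(\cdot,h)$ and the step size $2\eta$.
}

We run the restart scheme with the regularizer $\cR/\eta$. Let $\|\cdot\|_t^*$ denote the dual local norm at the starting point of the block that contains round $t$.

\begin{theorem}\label{thm:convex}
There is a universal constant $c_0>0$ such that, if $\eta\le c_0/\big(n\sqrt{k\log(2nT)}\big)$, then for every $f^*\in\F$,
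\[
\E\sum_{t=1}^T\ip{f_t-f^*,x_t}\le\frac{2\big(\cR(f^*)-\min\cR\big)}{\eta}+4\eta\,\E\sum_{t=1}^T\big(\|x_t-M_t\|_t^*\big)^2+1.
\]
\end{theorem}

This has the form of the full-information bound for Optimistic Follow the Regularized Leader \cite[Lemma 1]{RS}. The factor $n^2$ of the bandit bound \cite[Lemma 4]{RS} is gone, and the delay only limits the step size.

To pass from local norms to an arbitrary norm, we take $\cR$ to be the conjugate of the log-Laplace transform of a strongly log-concave measure. This construction and the properties we need come from \cite{BE,GLLST}.

\begin{corollary}\label{cor:norm}
Let $\cR_0$ be continuous and $1$-strongly convex on $\F$ with respect to a norm $\|\cdot\|$, and let $R_{\max}^2=\max_\F\cR_0-\min_\F\cR_0$. For every $\alpha>0$ there is an algorithm with
\[
\E\,\Reg_T\le\frac{2R_{\max}^2}{\alpha}+4\alpha\,\E\sum_{t=1}^T\|x_t-M_t\|_*^2+Cn^2\sqrt k\,\log^{3/2}(2nT),
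\]
where $C$ is a universal constant.
\end{corollary}

Up to constants, the first two terms are the guarantee of Optimistic Mirror Descent with immediate full information \cite[Lemma 2]{RS}. Evaluating the regularizer requires integration over $\F$, and we make no claim about the running time of this algorithm.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Minimax Rate}

Let $\cV(T,d,k)$ be the minimax expected regret in the $d$-armed problem: the infimum over learners of the supremum over fixed sequences.

\begin{theorem}\label{thm:minimax}
There are universal constants $c,C>0$ such that, for all $d\ge2$ and $1\le k\le T$,
\[
c\,\min\big\{T,\sqrt{T\log d}+A(k,d)\big\}\le\cV(T,d,k)\le C\,\min\big\{T,\sqrt{T\log d}+A(k,d)\big\}.
\]
\end{theorem}

Each branch of $A(k,d)$ has a simple source. The first $k$ rounds form a pure bandit game, which accounts for $\sqrt{kd}$. When $d$ is much larger than $k$, Nature can write the index of the best arm in base $2k$ and make each digit cost the learner half a block. This accounts for $k\log d/\log 2k$.

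\subsection{Adaptive Adversaries}

If $x_t$ may depend on the learner's earlier moves, the penalty is multiplicative again. This is so even when the comparator is chosen outside the expectation. The proof adapts a construction of \cite[Theorem 1]{BLLW}, in which the loss of an arm is redrawn whenever that arm is pulled.

\begin{lemma}\label{lem:adaptive}
For all $d\ge2$ and $1\le k\le T$, and every learner in the $d$-armed problem, there is a randomized adaptive strategy of Nature such that
\[
\max_{i}\ \E\sum_{t=1}^T\big(x_t[i_t]-x_t[i]\big)\ge\frac1{40}\sqrt{T\min\{k,d\}}.
\]
\end{lemma}

Against such an adversary, discarding one of the two signals is optimal up to a factor of order $\sqrt{\log d}$.

\subsection{High Dimensions}

On the simplex the additive term is at most logarithmic in the dimension for each fixed $k$. This does not extend to all sets.

\begin{lemma}\label{lem:ball}
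Let the moves of both players lie in the Euclidean unit ball of $\reals^n$, and let $n\ge4k$. For every learner there is a fixed sequence with $\E\,\Reg_T\ge\frac1{40}\sqrt{k\min\{n,T\}}$.
\end{lemma}

The full-information rate on the ball is $\sqrt T$. Taking $T=n$ shows that an additive term valid for all $T$ must be at least of order $\sqrt{nk}$ once $k$ is large. Thus some polynomial dependence on $n$ is necessary in Corollary~\ref{cor:norm}. We have not determined the best exponent.

\section{Further Examples}\label{sec:examples}

\subsection{Classification with Late Labels}

Suppose a learner competes with $N$ classifiers on a fixed sequence of examples. It is told at once whether its prediction was right, and it receives the correct label $k$ rounds later. Treating the classifiers as arms, Theorem~\ref{thm:simplex} gives regret $O(\sqrt{T\log N}+k\log N/\log 2k)$, whatever the number of classes. The same bound holds if the labels arrive in batches or out of order, provided none is more than $k$ rounds late.

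\subsection{Variance Bounds}

We return to the example of \cite[Section 6.1]{RS}, on the Euclidean unit ball. Let $M'_t$ be the mean of $x_1,\ldots,x_{t-1}$, and let $M_t$ be the mean of the vectors revealed before round $t$. Empty means are zero. As computed there, $\|M_t-M'_t\|\le2k/(t-1)$ for $t\ge k+2$, and hence $\sum_t\|M_t-M'_t\|^2\le6k$. Given $Q\ge\sum_t\|x_t-M'_t\|^2$, Corollary~\ref{cor:norm} yields
\[
\E\,\Reg_T=O\Big(\sqrt Q+n^2\sqrt k\,\log^{3/2}(2nT)\Big).
\]
The corresponding dependence on $Q$ in \cite{RS} is $n\sqrt{Q\log T}$.

\appendix
\section{Appendix}

We write $D$ for $D_\cR$ throughout.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:blocks}}]
Let $\Psi(L)=\min_{f\in\F}\{\ip{f,L}+\cR(f)\}$ and $X_j=\sum_{t\in B_j}x_t$. Since $h_j$ is a minimizer in the relative interior, $\ip{u-h_j,L_j+\nabla\cR(h_j)}=0$ for all $u\in\F$. This gives $\ip{u,L_j}+\cR(u)=\Psi(L_j)+D(u,h_j)$, and so
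\[
\Psi(L_j+X_j)-\Psi(L_j)=\min_{u\in\F}\{\ip{u,X_j}+D(u,h_j)\}.
\]
The minimizing $u$ is not random. By \eqref{eq:block}, the expected loss on $B_j$ is at most $\Psi(L_j+X_j)-\Psi(L_j)+\delta_j$. Since $L_{j+2}=L_j+X_j$, these differences telescope over the blocks of each parity. If $L$ is the total loss vector of those blocks, their sum is
\[
\Psi(L)-\Psi(0)\le\ip{f^*,L}+\cR(f^*)-\min\cR.
\]
Adding the two parities proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:simplex}}]
Fix a block, and let $X_t=\sum_{s=t}^{\ell}x_s\in[0,k]^d$ be its remaining loss. We have $\gamma_t<3$ for $t\le k+1$. Dividing Lemma~\ref{lem:drift} by $\gamma_t$ gives, for every $u$,
\[
\ip{p_t,x_t}+\ip{u,X_{t+1}}+\frac{D(u,\bar g_{t+1})}{\gamma_t}\le\ip{u,X_t}+\frac{D(u,g_t)}{\gamma_t}+\frac{12}{a}\|x_t-M_t\|_\infty^2.
\]
Minimize both sides over $u$, and apply Lemma~\ref{lem:noise} to the fixed vector $X_{t+1}$:
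\[
\ip{p_t,x_t}+\E_t\,U_{\gamma_{t+1}}(g_{t+1},X_{t+1})\le U_{\gamma_t}(g_t,X_t)+\frac{12}{a}\|x_t-M_t\|_\infty^2.
\]
Take expectations and sum over $t$. The final potential is zero because $X_{\ell+1}=0$. The initial potential is at most $\ip{u,X_1}+D(u,h)$ for every $u$. Hence \eqref{eq:block} holds with $\delta_j=\frac{12}{a}\E\sum_{t\in B_j}\|x_t-M_t\|_\infty^2$. The range of $\cR$ on the simplex is at most $a\log d+4b\sqrt d$, so Lemma~\ref{lem:blocks} gives the first claim.

For the second claim, let $a_0$ be the smallest allowed value of $a$, and take $a=\max\{a_0,\sqrt{6V/\log d}\}$. The bound is then at most
\[
4\sqrt{6V\log d}+2a_0\log d+8b\sqrt d.
\]
Under (S), the last two terms sum to $120k\log d/\log2k$. Under (L), the inequality $\log d\le(4/e)d^{1/4}$ shows that they sum to at most $14b\sqrt d=1400\sqrt{kd}$. Use whichever choice gives the smaller bound.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
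Drop the time index, and write $g'=g_{t+1}$, $\bar g=\bar g_{t+1}$ and $I=i_t$. Let $r=\mathbf 1+M-x\in[0,2]^d$, so that
\[
g'=p+\gamma\lambda_Ir_I(e_I-\pi).
\]
In both cases $a\ge60$, $\lambda_i\le1/a$ and $\gamma r_i\le6$. If $g$ is positive then so is $p$, because $\phi'(0+)=-\infty$.

\emph{Size of the update.} Let $Z=\sum_ip_i\lambda_i$. Jensen's inequality gives $1/Z\le\sum_ip_i/\lambda_i\le a+b\sqrt d$. Therefore $\pi_i\le p_i(a+b\sqrt d)/a$. With $\rho=(a+b\sqrt d)/a^2$, it follows that
\begin{equation}\label{eq:jumps}
0\le g'_i-p_i\le6\lambda_i\ \text{ if }I=i,\qquad 0\le p_i-g'_i\le6\rho p_i\ \text{ if }I\ne i.
\end{equation}
Under (S), $\rho\le1/60$. Under (L), $\rho\le1/(2b)+1/(4b)\le1/b\le1/100$. Thus $g'$ is positive, and its coordinates sum to one.

\emph{Mean of the update.} Averaging over $I\sim p$ gives
\begin{equation}\label{eq:mean}
\bar g_i-p_i=\gamma p_i\lambda_i(r_i-c),\qquad c=\ip{\pi,r}.
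\end{equation}
Here $|r_i-c|\le2\|x-M\|_\infty\le2$, so $|\bar g_i-p_i|\le6p_i/a\le p_i/10$.

\emph{Change of divergence.} Let $\psi_i(z)=\phi(u_i)-\phi(z)-\phi'(z)(u_i-z)$. We have $\phi''(z)=a/z+b/z^{3/2}$, and in particular $\phi''(p_i)=1/(p_i\lambda_i)$. Also $\psi_i'(z)=(z-u_i)\phi''(z)$. For $z\ge0.9p_i$,
\[
\psi_i''(z)=-\frac{b}{2z^{3/2}}+u_i\Big(\frac a{z^2}+\frac{3b}{2z^{5/2}}\Big)\le\frac{2u_i}{p_i^2\lambda_i},
\]
because $\frac32(0.9)^{-5/2}<2$. Taylor's theorem and \eqref{eq:mean} now give
\begin{align*}
D(u,\bar g)-D(u,p)&\le\gamma\sum_i(p_i-u_i)(r_i-c)+\gamma^2\sum_iu_i\lambda_i(r_i-c)^2\\
&\le-\gamma\ip{p-u,x-M}+\frac{4\gamma^2}{a}\|x-M\|_\infty^2.
\end{align*}
The optimality condition for $p$ gives $\gamma\ip{p-u,M}=D(u,g)-D(u,p)-D(p,g)$. Adding the two relations and dropping $-D(p,g)$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:noise}}]
Keep the notation of the previous proof, and let $\gamma'=(1+1/k)\gamma<3$. All expectations are over $I\sim p$.

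\emph{Case (L).} Define $\epsilon_i$ by $g'_i=\bar g_i(1+\epsilon_i)$, so that $\E\epsilon_i=0$. Since $a\ge200$, equation \eqref{eq:mean} gives $0.97p_i\le\bar g_i\le1.03p_i$. By \eqref{eq:jumps}, $g'_i\ge0.94p_i$, and hence $\epsilon_i\ge-1/10$. Using \eqref{eq:jumps} again, with $\lambda_i\le\sqrt{p_i}/b$ and $\rho\le1/b$,
\[
\Var(g'_i)\le\E(g'_i-p_i)^2\le36p_i\lambda_i^2+36\rho^2p_i^2\le\frac{72p_i^2}{b^2}.
\]
Thus Lemma~\ref{lem:coupling} applies to $q=\bar g$ and $q'=g'$ with $\sigma^2=80/b^2$, and $9\sigma^2\le1/k$. Let $u$ attain the minimum in $U_\gamma(\bar g,X)$, and let $u'$ be given by that lemma. Then
\[
\E\,U_{\gamma'}(g',X)\le\E\Big[\ip{u',X}+\frac{D(u',g')}{\gamma'}\Big]\le\ip{u,X}+\frac{D(u,\bar g)}{\gamma}=U_\gamma(\bar g,X).
\]

\emph{Case (S).} Here $D$ is $a$ times the relative entropy, and $\pi=p$. Put
\[
\eta=\gamma/a,\qquad\eta'=\gamma'/a,\qquad G=k\mathbf 1-X\in[0,k]^d,\qquad\Lambda(\theta,q)=\frac1\theta\log\sum_iq_ie^{\theta G_i}.
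\]
The variational formula for relative entropy gives $U_\gamma(q,X)=k-\Lambda(\eta,q)$. We must therefore show that $\E\Lambda(\eta',g')\ge\Lambda(\eta,\bar g)$.

Write $\Var_q(G)=\min_s\sum_iq_i(G_i-s)^2$, and set $v=\Var_{\bar g}(G)$ and $\Gamma=e^{\eta'k}$. We first bound the gain from the larger step. Let $\kappa(\theta)=\theta\Lambda(\theta,\bar g)$. For $0\le\theta\le\eta'$, the derivative $\kappa''(\theta)$ is the variance of $G$ under a distribution that dominates $\bar g/\Gamma$ coordinatewise. Hence $\kappa''(\theta)\ge v/\Gamma$, and
\[
\partial_\theta\Lambda(\theta,\bar g)=\frac1{\theta^2}\int_0^\theta s\,\kappa''(s)\,ds\ge\frac v{2\Gamma}.
\]
Since $\eta'-\eta=\eta/k$,
\begin{equation}\label{eq:gain}
\Lambda(\eta',\bar g)-\Lambda(\eta,\bar g)\ge\frac{\eta v}{2k\Gamma}.
\end{equation}

Next we bound the cost of the noise. Let $W_i=e^{\eta'G_i}$ and $Y=\ip{g',W}$. Then $Y\ge1$ and $Y=\ip{p,W}+\eta r_I(W_I-\ip{p,W})$. The map $s\mapsto e^{\eta's}$ is $\eta'\Gamma$-Lipschitz on $[0,k]$, and $p\le2\bar g$. Consequently
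\[
\Var(Y)\le4\eta^2\Var_p(W)\le8\eta^2\eta'^2\Gamma^2v.
\]
The second derivative of the logarithm is at least $-1$ on $[1,\infty)$, so $\E\log Y\ge\log\E Y-\Var(Y)/2$. Dividing by $\eta'$,
\begin{equation}\label{eq:cost}
\E\Lambda(\eta',g')\ge\Lambda(\eta',\bar g)-4\eta^2\eta'\Gamma^2v.
\end{equation}

By \eqref{eq:gain} and \eqref{eq:cost}, it suffices that $8k\eta'^2\Gamma^3\le1$. Condition (S) gives $\eta'k\le\frac1{20}\log2k$. Using $\log^2y\le3\sqrt y$ for $y\ge1$, we obtain
\[
8k\eta'^2\Gamma^3\le\frac{(2k)^{3/20}\log^2(2k)}{50k}\le\frac{3(2k)^{13/20}}{50k}<1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:coupling}}]
Let $w=u-q$. If $w=0$, take $u'=q'$. Otherwise let $N=\{i:w_i<0\}$ and define
\[
\bar\epsilon=\frac{\sum_{i\in N}|w_i|\epsilon_i}{\sum_{i\in N}|w_i|},\qquad
\alpha_i=\begin{cases}\epsilon_i&i\in N,\\ \bar\epsilon&i\notin N,\end{cases}\qquad
u'_i=q'_i+(1+\alpha_i)w_i.
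\]
The positive and negative parts of $w$ have equal mass, so $\sum_i\alpha_iw_i=0$ and $\sum_iu'_i=1$. For $i\in N$ we have $u'_i=(1+\epsilon_i)u_i\ge0$. For $i\notin N$ we have $u'_i\ge q'_i>0$. Thus $u'\in\Delta_d$, and clearly $\E u'=u$.

The integral form of Taylor's theorem gives
\[
D(u',q')=\sum_i(1+\alpha_i)^2w_i^2\int_0^1(1-s)\,\phi''\big((q_i+sw_i)(1+\beta_{i,s})\big)\,ds,\qquad
\beta_{i,s}=\frac{q_i\epsilon_i+sw_i\alpha_i}{q_i+sw_i}.
\]
The integral converges even if $u_i=0$. Setting all $\alpha_i$ and $\beta_{i,s}$ to zero in this formula gives $D(u,q)$.

For $i\in N$ we have $\beta_{i,s}=\epsilon_i$. For $i\notin N$, the variable $\beta_{i,s}$ is a convex combination of $\epsilon_i$ and $\bar\epsilon$. So each $\alpha_i$ and each $\beta_{i,s}$ is a convex combination of $\epsilon_1,\ldots,\epsilon_d$ with nonrandom weights. Each therefore has mean zero, has second moment at most $\sigma^2$, and is at least $-1/10$.

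Since $\phi''(z)=az^{-1}+bz^{-3/2}$, it remains to show that any two such variables $\alpha,\beta$ satisfy
\[
\E\big[(1+\alpha)^2(1+\beta)^{-m}\big]\le1+9\sigma^2\qquad\text{for }m\in\{1,3/2\}.
\]
Let $y=(1+\beta)^{-m}$. Bounding this function and its first two derivatives on $\beta\ge-1/10$ gives $y\le2$, $|y-1|\le2|\beta|$ and $y\le1-m\beta+3\beta^2$. By the Cauchy--Schwarz inequality,
\[
\E[(1+\alpha)^2y]=\E y+2\E[\alpha(y-1)]+\E[\alpha^2y]\le(1+3\sigma^2)+4\sigma^2+2\sigma^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}}]
We use two standard properties of self-concordant functions \cite[Section 5.1]{Nes}. For an interior point $g$, the ellipsoid $\{f:\|f-g\|_g\le1\}$ lies in $\F$. Also $D(u,g)\ge\omega(\|u-g\|_g)$, where $\omega(s)=s-\log(1+s)$. The first property implies $\|x_t\|_g^*\le1$ and $\|M_t\|_g^*\le1$. The conjugate of $\omega$ is $-s-\log(1-s)$, which is at most $s^2$ on $[0,1/2]$. So the second property implies
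\begin{equation}\label{eq:fenchel}
\ip{g-u,y}\le D(u,g)+(\|y\|_g^*)^2\qquad\text{whenever }\|y\|_g^*\le1/2.
\end{equation}

Fix a block with starting point $h$, and an interior comparator $u$. After a linear change of coordinates we may assume that $H$ is the identity. Both local norms at $h$ are then the Euclidean norm, which we write $|\cdot|$. Choose $c_0$ small enough that
\begin{equation}\label{eq:small}
\beta^2n^2k\le\frac1{100},\qquad 2\exp\Big(-\frac1{18\cdot200^2\,\beta^2n^2k}\Big)\le\frac1{4nT^3}.
\end{equation}
In particular $\beta n\le1/10$. Before the switch, $|f_t-h|\le1/4+\beta+1/2\le1$, so the moves are feasible.

Let $\mathcal A$ be the event that $\beta|\tilde S_t|>1/4$ for some $t\le\ell$. Let $\tau$ be the first such $t$, with $\tau=\ell$ if there is none. Put $S_t=\sum_{s\le t}x_s$, and $Z_t=\tilde S_t-S_t$ for $t\le\tau$. Each increment of $\tilde S$ has conditional mean $x_t$ and norm at most $2n$. Thus $Z$, stopped at $\tau$, is a martingale with increments of norm at most $3n$.

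\emph{Rounds after the switch.} The iterates $g_t$ of SCRiBLe start at $h$ and satisfy $\nabla\cR(g_{t+1})=\nabla\cR(g_t)-2\eta\tilde x_t$. Its moves and estimates satisfy $\E_tf_t=g_t$, $\E_t\tilde x_t=x_t$ and $\|\tilde x_t\|_{g_t}^*\le n$ \cite{AHR}. The three-point identity for Bregman divergences and \eqref{eq:fenchel} give
\[
2\eta\ip{g_t-u,\tilde x_t}\le D(u,g_t)-D(u,g_{t+1})+4\eta^2n^2.
\]
Sum this, take expectations conditionally on the first $\tau$ rounds, and use $2\eta=\beta/4$. The result is
\begin{equation}\label{eq:after}
\E\sum_{t>\tau}\ip{f_t-u,x_t}\le\frac{D(u,h)}{2\eta}+\frac{\beta n^2k}{4}\,\mathbb P(\mathcal A).
\end{equation}

\emph{Rounds before the switch.} The event $\{t\le\tau\}$ is determined before $z_t$ is drawn. Therefore
\[
\E\sum_{t\le\tau}\ip{f_t-u,x_t}=\E\Big[\ip{h-u,S_\tau}-\beta\sum_{t\le\tau}\ip{S_{t-1}+M_t,x_t}-\beta\sum_{t\le\tau}\ip{Z_{t-1},x_t}\Big].
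\]
For the first sum on the right, expanding $|S_\tau|^2$ gives
\[
-\sum_{t\le\tau}\ip{S_{t-1}+M_t,x_t}=-\frac12|S_\tau|^2+\frac12\sum_{t\le\tau}\big(|x_t-M_t|^2-|M_t|^2\big).
\]
For the second, summation by parts gives
\[
\sum_{t\le\tau}\ip{Z_{t-1},x_t}=\ip{Z_\tau,S_\tau}-\sum_{t\le\tau}\ip{Z_t-Z_{t-1},S_t}.
\]
The last sum has mean zero, and $\E Z_\tau=0$. So the left side has the same mean as $\ip{Z_\tau,S_\tau-y}$ for any nonrandom $y$. We take $y=S_\ell$ if $\beta|S_\ell|\le1/2$, and $y=0$ otherwise. This vector is nonrandom because Nature is oblivious.

Combining these relations with \eqref{eq:after},
\begin{equation}\label{eq:total}
\E\sum_{t=1}^{\ell}\ip{f_t-u,x_t}\le\frac{D(u,h)}{2\eta}+4\eta\,\E\sum_{t=1}^{\ell}|x_t-M_t|^2+\E\,\Xi,
\end{equation}
where
\[
\Xi=\ip{h-u,S_\tau}-\frac\beta2|S_\tau|^2-\beta\ip{Z_\tau,S_\tau-y}+\frac{\beta n^2k}{4}\mathbf 1_{\mathcal A}.
\]

\emph{Bounding $\Xi$.} Let $\mathcal G$ be the event $\beta|Z_\tau|\le1/200$. On $\mathcal G$ we have $\beta|S_\tau|\le1/4+2n\beta+1/200\le1/2$. Applying \eqref{eq:fenchel} at $h$ to the vector $2\eta S_\tau$ shows that, on $\mathcal G$,
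\[
\Xi-\frac{D(u,h)}{2\eta}\le-\frac\beta4|S_\tau|^2-\beta\ip{Z_\tau,S_\tau-y}+\frac{\beta n^2k}{4}\mathbf 1_{\mathcal A}.
\]
On $\mathcal G\setminus\mathcal A$ we have $\tau=\ell$ and $y=S_\ell$, so the right side is nonpositive. On $\mathcal G\cap\mathcal A$ we have $\beta|S_\tau|\ge1/5$ and $\beta|S_\tau-y|\le1$. By \eqref{eq:small}, the right side is then at most
\[
\frac1\beta\Big(-\frac1{100}+\frac1{200}+\frac1{400}\Big)<0.
\]

It remains to treat the complement of $\mathcal G$. A Euclidean martingale that starts at zero and has $k$ increments of norm at most $s$ exceeds norm $r$ with probability at most $2\exp(-r^2/(2ks^2))$ \cite[Theorem 3.5]{Pin}. By \eqref{eq:small}, $\mathcal G$ fails with probability at most $1/(4nT^3)$. On every outcome,
\[
\Xi\le2k+6\beta nk^2+\beta n^2k/4\le4nT^2.
\]
Hence $\E\,\Xi\le D(u,h)/(2\eta)+1/T$.

With \eqref{eq:total}, this proves \eqref{eq:block} for the regularizer $\cR/\eta$, with
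\[
\delta_j=4\eta\,\E\sum_{t\in B_j}(\|x_t-M_t\|_t^*)^2+\frac1T.
\]
For $u$ on the boundary, \eqref{eq:block} is trivial. There are at most $T$ blocks, so Lemma~\ref{lem:blocks} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:norm}}]
Let $\eta$ be the largest value allowed in Theorem~\ref{thm:convex}, and let $K=\eta/\alpha$. Let $\mu$ be the probability measure on $\F$ with density proportional to $e^{-K\cR_0}$. Define
\[
\Phi(\theta)=\log\int e^{\ip{f,\theta}}\,d\mu(f),\qquad\cR=\Phi^*.
\]
The second and third derivatives of $\Phi$ at $\theta$ in a direction $x$ are the second and third central moments of $\ip{f,x}$ under the tilted measure $\mu_\theta\propto e^{\ip{f,\theta}}\mu$. This measure is log-concave, and so are its one-dimensional marginals. A centered log-concave real variable $Y$ satisfies $|\E Y^3|\le2(\E Y^2)^{3/2}$ \cite{BE}. Thus $\Phi$ is self-concordant.

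Conjugation preserves self-concordance \cite[Section 5.1]{Nes}. So $\cR$ is self-concordant on $\nabla\Phi(\reals^n)$, which is the interior of $\F$, and it tends to infinity at the boundary. Moreover $\min\cR=-\Phi(0)=0$.

\emph{Local norms.} At $h=\nabla\Phi(\theta)$ we have $\nabla^2\cR(h)^{-1}=\nabla^2\Phi(\theta)$. Hence $(\|x\|_h^*)^2$ is the variance of $\ip{f,x}$ under $\mu_\theta$. For $x\ne0$, strong convexity implies that $\cR_0(f)-\ip{f,x}^2/(2\|x\|_*^2)$ is convex. By Pr\'ekopa's theorem, the density of $\ip{f,x}$ is then a log-concave function times a Gaussian density of variance $\|x\|_*^2/K$. Such a density has variance at most that of the Gaussian \cite{BL}. Therefore $(\|x\|_h^*)^2\le\|x\|_*^2/K$.

\emph{The comparator term.} Let $L=\sum_tx_t$. Minimizing over the comparator in Theorem~\ref{thm:convex} gives
\[
\E\sum_{t=1}^T\ip{f_t,x_t}\le-\frac2\eta\,\Phi\Big(-\frac{\eta L}2\Big)+4\alpha\,\E\sum_{t=1}^T\|x_t-M_t\|_*^2+1.
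\]
Let $f^*$ minimize $\ip{f,L}$ over $\F$. The set $(1-1/T)f^*+\F/T$ has $\mu$-measure at least $T^{-n}e^{-KR_{\max}^2}$, and on this set $\ip{f,L}\le\ip{f^*,L}+2$. Restricting the integral in $\Phi$ to it, we get
\[
-\frac2\eta\,\Phi\Big(-\frac{\eta L}2\Big)\le\ip{f^*,L}+2+\frac{2R_{\max}^2}{\alpha}+\frac{2n\log T}{\eta}.
\]
Substituting the value of $\eta$ proves the corollary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
The upper bound follows from Theorem~\ref{thm:simplex} with $M_t=0$ and $V=T$, together with the trivial bound $T$.

For the lower bound, it suffices to exhibit distributions over fixed sequences. Even with immediate full information, independent fair binary losses force expected regret at least a universal constant times $\min\{T,\sqrt{T\log d}\}$ \cite{PLG,OP}. It remains to prove that $\cV(T,d,k)\ge\frac1{30}\min\{T,A(k,d)\}$.

\emph{Case $d<2k$.} By \cite[Theorem 5.1]{ACFS}, some distribution over sequences of length $k$ forces every bandit algorithm to have expected regret at least $\frac1{20}\min\{k,\sqrt{kd}\}$. In the present case this is at least $\sqrt{kd}/30$. Use this distribution on the first $k$ rounds, during which no vector is revealed, and use zero losses afterwards.

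\emph{Case $d\ge2k$.} Let $J=\lfloor\min\{T/k,\ \log d/\log2k\}\rfloor\ge1$. Label $(2k)^J$ of the arms by the strings in $\{1,\ldots,2k\}^J$, and draw a string $s$ uniformly at random. Throughout block $j\le J$, a labeled arm has loss zero if its $j$th digit is $s_j$, and all other arms have loss one. After block $J$ all losses are zero. The arm labeled $s$ has total loss zero.

Every vector revealed before or during block $j$ belongs to an earlier block, so it is independent of $s_j$. Condition on $s_1,\ldots,s_{j-1}$ and on the learner's internal randomness. Until it first sees a zero in block $j$, the learner follows a fixed list of arms. This list tests at most $k$ of the $2k$ possible values of $s_j$. So with probability at least $1/2$ the learner loses on all $k$ rounds of the block. Its expected regret is at least
\[
\frac{Jk}2\ge\frac14\min\Big\{T,\ \frac{k\log d}{\log2k}\Big\}.\qedhere
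\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:adaptive}}]
Let $m=\min\{k,d\}$ and $\epsilon=\frac1{10}\sqrt{m/T}\le\frac1{10}$. Nature draws a fresh Bernoulli value for $x_t[i]$ if round $t$ starts a block or if $i_{t-1}=i$. Otherwise it sets $x_t[i]=x_{t-1}[i]$. Under the law $P_0$, all draws have mean $1/2$. Under $P_i$, the draws for arm $i$ have mean $1/2-\epsilon$, and the others have mean $1/2$.

At round $t$, the current value of each arm was drawn in the current block, and the arm has not been pulled since that draw. No vector from the current block has been revealed. Thus, under each law, the current values are independent of the learner's observations and of $i_t$. If $N_i$ is the number of pulls of arm $i$, the expected regret against arm $i$ under $P_i$ is therefore $\epsilon(T-\E_{P_i}N_i)$.

Arm $i$ receives at most $N_i+\lceil T/k\rceil\le N_i+2T/k$ fresh draws. Each contributes $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$ to the relative entropy. By the chain rule,
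\[
\frac1d\sum_i\mathrm{KL}(P_0\,\|\,P_i)\le4\epsilon^2\Big(\frac Td+\frac{2T}k\Big)\le\frac{12\epsilon^2T}{m}=0.12.
\]
The inequalities of Pinsker and Jensen give
\[
\frac1d\sum_i\E_{P_i}N_i\le\frac Td+T\sqrt{0.06}\le\frac{3T}4.
\]
So for some $i$, the expected regret against arm $i$ under $P_i$ is at least $\epsilon T/4=\sqrt{mT}/40$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ball}}]
Let $J=\lfloor\min\{T,n/4\}/k\rfloor\ge1$. Draw $\theta_1,\ldots,\theta_J$ independently and uniformly from the unit sphere. Set $x_t=\theta_j$ throughout block $j\le J$, and $x_t=0$ afterwards.

During block $j$ the learner sees $\theta_j$ only through linear measurements. By giving it an extra measurement when necessary, we may assume that after $s$ rounds of the block it knows the projection $\Pi_s\theta_j$ onto an adaptively chosen subspace of dimension $s$. Conditionally on this information, the rest of $\theta_j$ is uniform on a sphere in the orthogonal complement. So the conditional mean of $\theta_j$ is $\Pi_s\theta_j$. The next measurement reveals, in expectation, a fraction $1/(n-s)$ of the remaining squared norm. By induction, $\E\|\Pi_s\theta_j\|^2=s/n$. The learner's expected loss on each of the first $Jk$ rounds is therefore at least $-\sqrt{k/n}$.

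Let $Y=\|\sum_j\theta_j\|$. The best fixed point has total loss $-kY$. We have $\E Y^2=J$ and $\E Y^4=J^2+2J(J-1)/n\le3J^2$. H\"older's inequality gives $\E Y\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{J/3}$. Since $\min\{n,T\}/8\le Jk\le n/4$, the expected regret is at least
\[
k\sqrt J\,\Big(\frac1{\sqrt3}-\sqrt{\frac{Jk}{n}}\Big)\ge\Big(\frac1{\sqrt3}-\frac12\Big)\sqrt{\frac{k\min\{n,T\}}{8}}\ge\frac1{40}\sqrt{k\min\{n,T\}}.\qedhere
\]
\end{proof}

\end{document}
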